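# When does a finite transfer entropy rate force white noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer entropy rate can diverge as the sampling time goes to zero. Lahiri et al. met such a divergence in a model of *E. coli* metabolism and removed it by making one noise source white. We ask whether any other remedy exists. We study the one-step transfer entropy that a stationary target receives from the past of all variables together. For càdlàg processes, we show that its rate always exists, although it may be infinite. When finite, it is the initial rate at which the target departs, in relative entropy, from a unique Markov process built from the law of the target alone. We then consider real, continuous, ergodic targets that never pause, do not turn back at fixed levels, and have overlapping histograms whenever their ranges overlap. For these, the rate is finite if and only if, after a change of scale, the target obeys a generalized Langevin equation. Its noise is white, with an amplitude depending on the target only, and its force has finite mean energy. The rate is the least such energy. For Gaussian targets, continuity and non-constancy are the only conditions needed. In general, the condition on histograms cannot be dropped.

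## Introduction

Transfer entropy (TE) [1] measures directional influence between time series without assuming a mechanism. Lahiri, Nghe, Tans, Rosinberg and Lacoste [2] applied it to the single-cell data of Kiviet et al. [3] on enzyme expression and growth. In the model fitted to these data, they found that the TE rate from growth to expression is infinite. They restored a finite rate by replacing an Ornstein–Uhlenbeck noise with a white one, and proposed that information measures can guide the modelling of noise.

This raises a converse question. Is white noise merely the simplest choice, or does a finite rate require it? A target could be driven by fractional noise, by a hidden chaotic system, or by something that obeys no differential equation at all.

Earlier work goes from a model to its rate. Explicit formulas are known for diffusions and jump processes [4, 5, 6], including diffusions with correlated noises [7]. The effect of sampling has been analyzed for linear Gaussian models [8], and general continuous-time definitions are available [6, 9, 10]. The closest converse is due to Föllmer [11] and was extended by Léonard [12]: a process with finite relative entropy with respect to a *given* diffusion differs from it by a drift of finite energy. There the white noise is part of the hypothesis. The definition of TE contains no reference process, so one has to be constructed and then shown to be a diffusion.

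We construct it by cutting trajectories into short pieces and gluing them together independently. This operation was studied by Boubel and Juillet [13], and by Ley [14] for Gaussian processes. Its difficulty is that weak limits need not preserve the Markov property. We show that a finite rate gives convergence in total variation, by a Pythagorean argument in the manner of Csiszár [15]. The limit is a counterpart, for processes with no assumed equation, of Gyöngy's Markov projection of an Itô process [16], whose entropic optimality is known for diffusions [17]. A second difficulty is that a continuous Markov process need not be strongly Markov [18]. We overcome it with two qualitative conditions on trajectories.

The paper is organized as follows. We first define the total transfer entropy and characterize the finiteness of its rate for general stationary targets. We then treat real continuous targets and return to the models of Ref. [2]. The proofs are given in the section on Methods.

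### Information theoretic measures

Let $Z=(Z_t)_{t\in\mathbb R}$ be a stationary process that collects all the variables of the system, measured or not. One of its components, $X$, is the target. Both take values in Polish spaces and have càdlàg paths (right-continuous with left limits). We write $\mathcal F_t$ for the history of $Z$ up to time $t$, $P$ for the law of $X$, and $\pi$ for the law of $X_0$.

The *total one-step transfer entropy* at sampling time $\tau$ and its rate are

$$
\overline T(\tau)=I(\mathcal F_0:X_\tau\mid X_0),\qquad \overline{\mathcal T}=\lim_{\tau\to0}\frac{\overline T(\tau)}{\tau}. \tag{1}
$$

If $Z=(X,Y)$ is Markovian, these are the TE per step $\overline T_{Y\to X}$ and the rate $\overline{\mathcal T}_{Y\to X}$ of Ref. [2]. In general, the chain rule shows that $\overline T(\tau)$ bounds the TE per step from any source in $Z$, for any history lengths $k,l\ge1$.

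We denote relative entropy by $\mathrm H(\cdot\,\|\,\cdot)$. Let $Q$ be a law on paths, and let $Q_x$ be this law conditioned to start at $x$. Define

$$
K_t(Q)=\mathbb E\,\mathrm H\Big(P\big(X_{[0,t]}\in\cdot\mid\mathcal F_0\big)\,\Big\|\,Q_{X_0}\big(X_{[0,t]}\in\cdot\big)\Big). \tag{2}
$$

This is the information lost when the next stretch of the target is forecast from $Q$ and $X_0$ instead of from the true dynamics and the whole past.

## Results

### A general criterion

Let $P^n$ be the following law on paths. Draw $X_0$ from $\pi$. Then repeatedly append a segment of duration $h=2^{-n}$, drawn from $P(X_{[0,h]}\in\cdot\mid X_0=x)$, where $x$ is the current value. Each segment has the correct law, but all memory other than the value of the target is erased at the junctions.

**Theorem 1.** *For every stationary càdlàg system, the following hold.*

*(a) The limit in (1) exists in $[0,\infty]$, and*
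$$
\overline T(\tau)\le\tau\,\overline{\mathcal T}\qquad\text{for every }\tau>0. \tag{3}
$$

*(b) The rate is finite if and only if there are a constant $c$ and a stationary Markov law $Q$ on càdlàg paths, with marginal $\pi$, such that $K_t(Q)\le ct$ for all $t$. The least possible $c$ is $\overline{\mathcal T}$, and exactly one $Q$ attains it. This $Q$ is the limit of $P^n$ in total variation on every bounded time interval, and $K_t(Q)/t\to\overline{\mathcal T}$ as $t\to0$.*

*(c) If the rate is finite, the full-history rate also exists:*
$$
\lim_{\tau\to0}\frac1\tau I\big(\mathcal F_0:X_\tau\mid X_{(-\infty,0]}\big)=\overline{\mathcal T}-K^X_1(Q).
$$
*Here $K^X$ is defined by (2) with $\mathcal F_0$ replaced by the history of $X$.*

We call $Q$ the *Markov projection* of the target. It depends only on the law of $X$. Part (c) identifies the amount by which the one-step rate exceeds the full-history rate: it is the relative entropy rate of the target with respect to $Q$.

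### Real continuous targets

Let $X$ now be real-valued with continuous paths. The *open range* of a segment of trajectory is the interval $(\min X,\max X)$. Its *histogram* is the measure $B\mapsto\int\mathbf 1_B(X_s)\,ds$. We use two conditions, each required for every $t>0$.

**(A) No pauses and no walls.** Almost surely, $X$ is not constant on $[0,t]$. The laws of $\max_{[0,t]}X$ and $\min_{[0,t]}X$ have no atoms.

**(B) Overlapping histograms.** Take two independent copies of $X_{[0,t]}$. Almost surely, if their open ranges intersect, then their histograms are not mutually singular.

Like the TE, both conditions are invariant under continuous monotone changes of variable.

Condition (B) is compatible with both smooth and rough signals. It holds if the paths are absolutely continuous, because every subset of the range with positive length is then occupied for a positive time. It also holds if the histograms have continuous densities with respect to a fixed locally finite measure of full support. Indeed, each density is then positive on a dense open subset of the range, and two such sets meet when the open ranges do.

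We say that $X$ obeys a *generalized Langevin equation* if there are

- an open interval $J$ containing its paths,
- an increasing homeomorphism $S:J\to\mathbb R$, and
- a locally finite measure $m$ on $\mathbb R$ with full support,

such that $\xi=S(X)$ satisfies

$$
\xi_t=\xi_0+\int_0^tu_s\,d[\xi]_s+M_t,\qquad \int L_t^a\,m(da)=t. \tag{4}
$$

Here $M$ is a continuous local martingale and $u$ is predictable, both for the usual augmentation of $(\mathcal F_t)$. We write $[\xi]$ for the quadratic variation and $L^a$ for the local time of $\xi$ at $a$. The *energy* of the equation is

$$
\mathcal E=\tfrac12\,\mathbb E\int_0^1u_s^2\,d[\xi]_s .
$$

If $m(da)=da/(2D(a))$ with $0<D<\infty$, then (4) is the ordinary Langevin equation

$$
d\xi_t=f_t\,dt+\sqrt{2D(\xi_t)}\,dW_t,\qquad f_t=2D(\xi_t)u_t,\qquad \mathcal E=\mathbb E\,\frac{f^2}{4D}.
$$

The force may depend on all variables and on their whole past. The noise amplitude depends on the target only. General $S$ and $m$ must be allowed, since every stationary one-dimensional diffusion has $\overline{\mathcal T}=0$ when $Z=X$.

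**Theorem 2.** *Let $X$ be real-valued and ergodic, with continuous paths. The following are equivalent.*

*(i) $\overline{\mathcal T}<\infty$, and (A) and (B) hold.*

*(ii) $X$ obeys a generalized Langevin equation of finite energy.*

*In that case $\overline{\mathcal T}$ is the minimum of $\mathcal E$ over all such equations.*

No moment bound, scaling law or semimartingale property is assumed in (i).

Condition (B) cannot be omitted, as an example in the spirit of Ref. [18] shows. In the zig-zag process, a particle at $x$ moves with velocity $v=\pm1$ and reverses at rate $\max(xv,0)$. This process is ergodic, and in the steady state $x$ is standard normal and independent of the uniform sign $v$ [19]. Split the line into Borel sets $B_+$ and $B_-$, each of positive length in every interval. Let the clock run only while $x\in B_v$.

The new clock is continuous and strictly increasing. The time-changed pair $Z=(X,v)$ is therefore an ergodic Markov process, and its invariant density is $\mathbf 1_{B_v}(x)e^{-x^2/2}/\sqrt{2\pi}$. At any fixed time, $X$ determines $v$ almost surely, so $\overline T(\tau)=0$ for all $\tau$. Condition (A) holds. Yet the paths are piecewise monotone and contain no white noise. The velocity is encoded in the fine digits of the position, which is what (B) forbids.

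For three familiar classes of signals, neither ergodicity nor (A) and (B) are needed.

**Corollary 3.** *Let $X$ be real-valued with continuous paths, and not almost surely constant in time.*

*(a) If the paths are absolutely continuous, then $\liminf_{\tau\to0}\overline T(\tau)>0$. In particular, $\overline{\mathcal T}=\infty$.*

*(b) If $dX_t=g_t\,dt+\sqrt{2D_t}\,dW_t$ and $\overline{\mathcal T}<\infty$, then $D_t$ is a fixed function of $X_t$, almost surely for almost every $t$.*

*(c) If $X$ is Gaussian, then $\overline{\mathcal T}<\infty$ if and only if $dX_t=g_t\,dt+\sqrt{2D}\,dW_t$, where $D>0$ is constant, $W$ is an $(\mathcal F_t)$-Brownian motion, and $g$ is stationary, adapted and square integrable. In that case*
$$
\overline{\mathcal T}=\frac{\mathbb E\,\mathrm{Var}(g_0\mid X_0)}{4D}. \tag{5}
$$

Parts (a) and (b) are general forms of divergences familiar from particular models. In part (c), the other variables need not be Gaussian.

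### Application to feedback cooling and to a metabolic network

As a check, consider the feedback cooling model of Ref. [2]. The measured velocity obeys $\tau_r\dot y=v-y+\eta$, where $\eta$ is a white noise of intensity $\sigma^2$. Formula (5) gives $\overline{\mathcal T}_{V\to Y}=\mathrm{Var}(v\mid y)/(2\sigma^2)$, which is the expression used there.

In the metabolic model [2, 3], the relative enzyme concentration obeys

$$
\dot x=-\mu_Ex+\mu_0\,n+\mu_0N_E,\qquad n=(T_{EG}-1)N_G-N_\mu,
$$

where $N_G$ and $N_\mu$ are Ornstein–Uhlenbeck noises. Let $N_E$ be any independent stationary Gaussian noise for which $x$ is stationary and continuous. By Corollary 3(c), the total rate into $x$ is finite exactly when $N_E$ is a nonzero white noise plus an adapted process of finite variance. Adding more Ornstein–Uhlenbeck components therefore does not help, however short their correlation times. Nor does fractional Gaussian noise with any Hurst exponent other than $1/2$.

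When $N_E$ is white with intensity $2D_E$, (3) and (5) give a bound at every sampling time:

$$
\overline T_{\mu\to E}(\tau)\le\frac{\tau\,\mathrm{Var}(n\mid x)}{4D_E}.
$$

For the low IPTG experiment, Ref. [2] reports $\overline T_{\mu\to E}=0.0216$, $\tau=28$ min and $D_E\approx0.188$ h. The white-noise model can have this TE only if $\mathrm{Var}(n\mid x)\ge0.034$. This test does not require the sampling time to be small.

## Discussion and conclusion

For real continuous ergodic targets satisfying (A) and (B), the remedy of Ref. [2] is essentially the only one. If the one-step rate is to be finite for all sources together, the target must carry white noise in the sense of (4). The rest of the system can act on it only through a force of finite energy, and the rate is the least energy that accounts for the motion. A Langevin description thus follows from a property of a model-free quantity.

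These results have three limits.

- They concern all sources together. One particular source can have a finite rate for other reasons, for instance because it is independent of the target.
- They concern the one-step rate. Conditioning on the full continuous past reveals the derivatives of a smooth target, and can make the rate finite.
- Theorem 2 is one-dimensional. A point rotating uniformly on a circle in the plane has rate zero and no noise. Theorem 1 still applies to vector targets, and also to discrete ones such as copy numbers.

## Methods

This section is organized as follows:

- Basic facts
- Existence of the rate and of the Markov projection
- The projection is a diffusion
- From the projection to the Langevin equation
- From the Langevin equation to the rate
- Smooth, Itô and Gaussian targets

### Basic facts

We use the standard properties of relative entropy [20]: the chain rule, data processing, Pinsker's inequality, joint lower semicontinuity under weak convergence, and

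$$
\mu(G)\le\mathrm H(\mu\|\nu)+\ln\nu(e^G)\qquad(G\text{ bounded}). \tag{6}
$$

If $X_0$ is $\mathcal G$-measurable and $R$ is a probability kernel, the chain rule gives

$$
\mathbb E\,\mathrm H\big(P(V\in\cdot\mid\mathcal G)\,\|\,R_{X_0}\big)=I(\mathcal G:V\mid X_0)+\mathbb E\,\mathrm H\big(P(V\in\cdot\mid X_0)\,\|\,R_{X_0}\big). \tag{7}
$$

If $V_j\to V$ almost surely in a Polish space, then the conditional laws given $\mathcal F_0$ and given $X_0$ converge weakly, almost surely. Lower semicontinuity and Fatou's lemma yield

$$
I(\mathcal F_0:V\mid X_0)\le\liminf_j I(\mathcal F_0:V_j\mid X_0). \tag{8}
$$

We also use three classical results.

*Entropy of a drift* [11, 21]. Let $B$ be a Brownian motion in some filtration, let $w$ be progressively measurable, and put $\beta_r=x+B_r+\int_0^rw_s\,ds$. The relative entropy of the law of $\beta$ with respect to Wiener measure started at $x$ is at most $\frac12\mathbb E\int_0^\infty w_s^2\,ds$.

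*Optional projection* [22, Ch. VI]. Let $G_t$ be a bounded continuous process, not necessarily adapted, and let $(\mathcal G_t)$ satisfy the usual conditions. There is an adapted càdlàg process $U$ with $U_\sigma=\mathbb E(G_\sigma\mid\mathcal G_\sigma)$ on $\{\sigma<\infty\}$ for every stopping time $\sigma$.

*One-dimensional diffusions* [23, §§V.46–47]. A regular diffusion on an open interval $J$ is a strong Markov family with continuous paths in $J$, in which every point can be reached from every other. It has a continuous strictly increasing scale function $S$ that makes $S(X)$ a local martingale. If $S(J)=\mathbb R$, there is a locally finite measure $m$ of full support such that $S(X)$ has the law of

$$
\beta\circ A^{-1},\qquad A_r=\int\ell_r^a\,m(da). \tag{9}
$$

Here $\beta$ is a Brownian motion and $\ell$ is its jointly continuous local time. For every such $m$, the clock $A$ is continuous, strictly increasing and unbounded.

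### Existence of the rate and of the Markov projection

We prove Theorem 1. Put $\Theta(t)=I(\mathcal F_0:X_{[0,t]}\mid X_0)$.

**Part (a).** By the chain rule and stationarity,

$$
\begin{aligned}
I(\mathcal F_0:X_\tau,\dots,X_{k\tau}\mid X_0)&=\sum_{i<k}I(\mathcal F_0:X_{(i+1)\tau}\mid X_0,\dots,X_{i\tau})\\
&\le\sum_{i<k}I(\mathcal F_{i\tau}:X_{(i+1)\tau}\mid X_{i\tau})=k\,\overline T(\tau).
\end{aligned}
$$

Take $k=\lfloor t/\tau\rfloor$. A stationary càdlàg process almost surely has no jump at $t$. The step function built from these samples therefore converges to $X_{[0,t]}$ in the Skorokhod topology. By (8),

$$
\frac{\overline T(t)}t\le\frac{\Theta(t)}t\le\liminf_{\tau\to0}\frac{\overline T(\tau)}\tau\qquad\text{for every }t>0.
$$

This proves (a). It also shows that $\Theta(t)\le t\overline{\mathcal T}$, and that $\Theta(t)/t\to\overline{\mathcal T}$ as $t\to0$.

**Part (b).** Write $\mathrm H_t$ for relative entropy on the time interval $[0,t]$. For any path law $R$ with initial law $\pi$, (7) reads

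$$
K_t(R)=\Theta(t)+\mathrm H_t(P\|R). \tag{10}
$$

So $K_t(R)\le ct$ for all $t$ implies $\overline{\mathcal T}\le c$.

Now suppose $\overline{\mathcal T}<\infty$. Let $t$ be a multiple of $h=2^{-n}$. The chain rule gives

$$
K_t(P^n)=\sum_{i<t/h}I\big(\mathcal F_0,X_{[0,ih]}:X_{[ih,(i+1)h]}\mid X_{ih}\big)\le\frac th\,\Theta(h)\le t\,\overline{\mathcal T}. \tag{11}
$$

Let $R$ be any law that starts from $\pi$ and appends segments of duration $h$ according to one fixed kernel. Under both $P$ and $P^n$, the junction values have law $\pi$. Applying the chain rule, and then (7) to each segment, we obtain

$$
\mathrm H_t(P^n\|R)=\frac th\,\mathrm H_h(P\|R),\qquad
\mathrm H_t(P\|R)=\mathrm H_t(P\|P^n)+\mathrm H_t(P^n\|R). \tag{12}
$$

Take $R=P^{n'}$ with $n'>n$. By (12), the numbers $\mathrm H_t(P\|P^n)$ increase with $n$. By (10) and (11), they are bounded. Their differences $\mathrm H_t(P^n\|P^{n'})$ therefore tend to zero as $n\to\infty$, uniformly in $n'>n$. By Pinsker's inequality, $P^n$ converges in total variation on every bounded interval to a law $Q$.

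All these laws have one-time marginals $\pi$, so $P^n_x\to Q_x$ in total variation in $\pi$-mean, on bounded intervals. Lower semicontinuity in (11) gives

$$
K_t(Q)\le t\,\overline{\mathcal T} \tag{13}
$$

for dyadic $t$, and then for all $t$ by monotonicity. By (10), $P\ll Q$ on bounded intervals and $K_t(Q)/t\to\overline{\mathcal T}$.

Next we show that $Q$ is stationary and Markovian. Let $\vartheta_s$ denote the time shift, with $s$ dyadic. Let $G$ and $F$ be bounded functionals of the path on $[0,s]$ and $[0,t]$, respectively. For large $n$,

$$
P^n(G\cdot F\circ\vartheta_s)=P^n\big(G\cdot P^n_{X_s}(F)\big).
$$

Both sides converge to the corresponding expressions for $Q$. Hence $Q$ is Markovian at dyadic times and invariant under dyadic shifts. Right-continuity of the paths extends the invariance to all shifts. For arbitrary $s$, choose a dyadic $r>s$. The Markov property at $r$, shifted by $r-s$, gives the Markov property at $s$.

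For uniqueness, let $Q'$ be stationary and Markovian with marginal $\pi$, and let it satisfy (13). By (10) and (12),

$$
\mathrm H_t(P^n\|Q')\le t\big(\overline{\mathcal T}-\Theta(h)/h\big)\longrightarrow0 .
$$

Thus $Q'=Q$.

**Part (c).** Apply (a) and (b) with $Z=X$, and call the resulting quantities $\overline T^X$ and $\overline{\mathcal T}^X$. The projection is the same. The chain rule, stationarity and the Markov property of $Q$ give $K^X_{s+t}(Q)=K^X_s(Q)+K^X_t(Q)$. Hence $K_1^X(Q)=\overline{\mathcal T}^X$. It remains to divide the identity

$$
\overline T(\tau)=\overline T^X(\tau)+I\big(\mathcal F_0:X_\tau\mid X_{(-\infty,0]}\big)
$$

by $\tau$ and let $\tau\to0$. ∎

### The projection is a diffusion

Assume condition (i) of Theorem 2. Let $J$ be the open interval between the infimum and the supremum of the support of $\pi$. By (A), $J$ is nonempty and the paths stay in it. By ergodicity and continuity, they visit every point of $J$ at arbitrarily late times. We show that $(Q_x)$ has a version that is a regular diffusion on $J$.

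**Step 1: inherited properties.** Call an interval *dyadic* if it is compact and its endpoints are distinct nonnegative dyadic numbers. Fix dyadic intervals $I,I'$ and a level $x$. For large $n$, the following statements hold almost surely under $P^n$, or under $P^n\otimes P^n$ for the last one.

- On $I$, the path is continuous, stays in $J$, and is not constant.
- Its maximum on $I$ differs from $x$.
- If the open ranges of $X_I$ and of an independent copy $X'_{I'}$ intersect, then their histograms are not mutually singular.

The reason is that each segment consists of finitely many pieces with law $P$. For the last statement, if the two open ranges intersect, then so do those of some pair of pieces, and (B) applies to that pair. Convergence in total variation transfers all three statements to $Q$. In the rest of this subsection we work under $Q$.

**Step 2: forecasts on overlapping segments.** Fix a bounded continuous functional $F$ of the path. Let $\varphi(x)$ be a Borel version of $Q_x(F)$. Let $(\mathcal X_t)$ be the completed natural filtration. Let $U$ be the optional projection of the continuous process $F\circ\vartheta_t$ on $(\mathcal X_{t+})$.

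Since $L^2(Q)$ is separable, $\mathcal X_{t+}=\mathcal X_t$ for all but countably many $t$. By the Markov property and Fubini's theorem, almost surely $U_t=\varphi(X_t)$ for almost every $t$. The histogram of $X_I$ is therefore carried by the set $\varphi^{-1}\big(\overline{U(I)}\big)$. Step 1 now implies that, for two independent copies, almost surely and for all dyadic $I,I'$,

$$
\text{the open ranges of }X_I\text{ and }X'_{I'}\text{ intersect}\quad\Longrightarrow\quad\overline{U(I)}\cap\overline{U'(I')}\ne\emptyset. \tag{14}
$$

**Step 3: the forecast at a first passage.** Fix $x\in J$. Let $\sigma$ be the first time at which $X\ge x$, and put $E_x=\{X_0<x,\ \sigma<\infty\}$. Since $P\ll Q$ on bounded intervals, $Q(E_x)>0$.

On $E_x$, the path approaches $x$ from below just before $\sigma$. It exceeds $x$ immediately after $\sigma$, because its maximum on a dyadic interval never equals $x$. So, for every small $\epsilon>0$, the open ranges of the dyadic intervals inside $(\sigma-\epsilon,\sigma)$ cover some interval $(x-\eta,x)$. Those of the dyadic intervals inside $(\sigma,\sigma+\epsilon)$ cover some interval $(x,x+\eta)$.

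Apply (14) to two independent paths in $E_x$ and let $\epsilon\to0$. This gives $U_{\sigma-}=U'_{\sigma'-}$ and $U_\sigma=U'_{\sigma'}$. Independent variables that are almost surely equal are constant. Hence $U_{\sigma-}=c_-$ and $U_\sigma=c_+$ on $E_x$, for constants $c_\pm$.

Let $\sigma_k$ be the first time at which $X\ge x-1/k$. For every $N$,

$$
\mathbb E_Q\big[U_{\sigma\wedge N}-U_{\sigma_k\wedge N};\,X_0<x\big]=\mathbb E_Q\big[F\circ\vartheta_{\sigma\wedge N}-F\circ\vartheta_{\sigma_k\wedge N};\,X_0<x\big].
$$

As $k\to\infty$, the right side tends to zero and the left side tends to $(c_+-c_-)\,Q(X_0<x,\ \sigma\le N)$. Taking $N$ large gives $c_+=c_-$. Call this value $\tilde\varphi(x)$.

**Step 4: the forecast at all times.** Fix $x\in J$ and $\epsilon>0$. By Fubini's theorem, we can choose one path in $E_x$ that has the properties of Step 3 and satisfies (14) against almost every other path. Choose a dyadic interval $I$, with $\sigma$ in its interior, on which $|U-\tilde\varphi(x)|\le\epsilon$. The open range $V$ of this segment is a neighbourhood of $x$.

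Suppose another path has $X'_t\in V$. Short dyadic intervals just after $t$ have nonempty open ranges inside $V$, because there are no pauses. By (14) and right-continuity of $U'$, almost surely,

$$
|U'_t-\tilde\varphi(x)|\le\epsilon\qquad\text{for every }t\text{ with }X'_t\in V. \tag{15}
$$

Applying this at the first passage through $y\in V$ gives $|\tilde\varphi(y)-\tilde\varphi(x)|\le\epsilon$. So $\tilde\varphi$ is continuous. For each rational $\epsilon$, countably many such neighbourhoods cover $J$. Hence (15) shows that, almost surely,

$$
U_t=\tilde\varphi(X_t)\qquad\text{for all }t. \tag{16}
$$

**Step 5: conclusion.** Redefine $Q_x$ as the law of $\vartheta_\sigma X$ given $E_x$. Then $Q_x(F)=\tilde\varphi(x)$ for every bounded continuous $F$. By (16) and Step 2, this is a version of the original kernel.

Equation (16) also gives the Markov property with this kernel at every stopping time. Applying it at the times $\sigma+\rho\circ\vartheta_\sigma$, with $\rho$ a stopping time, shows that $(Q_x)$ is a strong Markov family.

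For any $x,y\in J$, the event that $E_x$ occurs and $y$ is then visited within some bounded time has positive probability under $P$, hence under $Q$. Thus $(Q_x)$ is a regular diffusion.

Its scale function maps $J$ onto $\mathbb R$. Otherwise $S(X)$ would be a local martingale bounded on one side, and would converge. A stationary process that converges is constant in time, contrary to Step 1.

### From the projection to the Langevin equation

We now know that $(Q_x)$ is a regular diffusion with $S(J)=\mathbb R$ and that (13) holds. We derive (4) with $\mathcal E\le\overline{\mathcal T}$. The argument adapts the variational method of Ref. [12] to the larger filtration $(\mathcal F_t)$.

Put $\xi=S(X)$. We use pathwise versions of its quadratic variation and local times. By (9), the identity $\int L^a_t\,m(da)=t$ holds under $Q$, and so under $P$.

Let $\rho$ be the first time at which $|\xi_s-\xi_0|+[\xi]_s$ reaches $N$. Take a partition $0=t_0<\dots<t_k=t$ and a step process $\psi=\sum_i\psi_i\mathbf 1_{(t_i,t_{i+1}]}$, where $\psi_i$ is bounded and $\mathcal F_{t_i}$-measurable. Put

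$$
G_i=\psi_i\big(\xi_{t_{i+1}\wedge\rho}-\xi_{t_i\wedge\rho}\big)-\tfrac12\psi_i^2\big([\xi]_{t_{i+1}\wedge\rho}-[\xi]_{t_i\wedge\rho}\big).
$$

With the history up to $t_i$ held fixed, $G_i$ is a bounded functional of the next segment. Under $Q_{X_{t_i}}$, the process $\xi$ is a local martingale, so $e^{G_i}$ has mean one. By (6), (13) and stationarity, $\mathbb E\,G_i\le(t_{i+1}-t_i)\overline{\mathcal T}$.

Sum over $i$, replace $\psi$ by $\lambda\psi$, and optimize over real $\lambda$. This gives

$$
\Big(\mathbb E\int_0^{t\wedge\rho}\psi\,d\xi\Big)^2\le2t\,\overline{\mathcal T}\;\mathbb E\int_0^{t\wedge\rho}\psi^2\,d[\xi].
$$

Step processes are dense in the corresponding $L^2$ space of predictable processes. By the Riesz representation theorem, there is a predictable $u$ such that, for all such $\psi$,

$$
\mathbb E\int_0^{t\wedge\rho}\psi\,d\xi=\mathbb E\int_0^{t\wedge\rho}\psi\,u\,d[\xi],\qquad
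\mathbb E\int_0^{t\wedge\rho}u^2\,d[\xi]\le2t\,\overline{\mathcal T}.
$$

The first identity says that $\xi-\xi_0-\int u\,d[\xi]$, stopped at $t\wedge\rho$, is a martingale. The semimartingale decomposition is unique, so the processes $u$ obtained for different $N$ and $t$ agree. Letting both increase gives (4), and monotone convergence gives $\mathcal E\le\overline{\mathcal T}$.

### From the Langevin equation to the rate

Assume (ii). By stationarity and uniqueness of the decomposition, $\frac12\mathbb E\int_0^tu^2\,d[\xi]=t\mathcal E$.

Fix $t$ and stop (4) at that time. The Dambis–Dubins–Schwarz theorem gives, on an enlarged space,

$$
\xi_s=\beta_{[\xi]_s}\quad(s\le t),\qquad\beta_r=\xi_0+B_r+\int_0^rw_q\,dq .
$$

Here $B$ is a Brownian motion in a filtration that contains $\mathcal F_0$ at time zero. The drift $w$ is $u$ in the new time, set to zero after $[\xi]_t$. Hence $\frac12\mathbb E\int w^2=t\mathcal E$.

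By the bound on the entropy of a drift, the law of $\beta$ given $\mathcal F_0$ has mean relative entropy at most $t\mathcal E$ with respect to Wiener measure started at $\xi_0$. In particular, the clock $A$ of (9), built from $\beta$, is continuous and strictly increasing. The second identity in (4) reads $A_{[\xi]_s}=s$. Therefore

$$
X_s=S^{-1}\big(\beta_{A^{-1}(s)}\big),\qquad s\le t.
$$

Let $R_x$ be the image under this map of Wiener measure started at $S(x)$, and let $R=\int R_x\,\pi(dx)$. Data processing gives $K_t(R)\le t\mathcal E$. By (10), $\overline{\mathcal T}\le\mathcal E$, and $P\ll R$ on bounded intervals.

It remains to check (A) and (B). Under $R$, and hence under $P$, the path has no pauses. Also, on first reaching a fixed level $x$, it immediately takes values on both sides of $x$. So the maximum or minimum on $[0,t]$ can equal $x$ only if $x$ is first reached exactly at time $t$. This has probability zero, because the events

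$$
\{X_r=x,\ X_s\ne x\text{ for }r-t\le s<r\},\qquad t\le r<2t,
$$

are disjoint and equally likely. This proves (A).

The histogram of $\xi$ is $L_t^a\,m(da)$, and $L^a_t$ is continuous in $a$. As noted after the statement of (B), this implies (B).

Together with the two preceding subsections, this proves the equivalence in Theorem 2 and the identity $\overline{\mathcal T}=\min\mathcal E$. ∎

### Smooth, Itô and Gaussian targets

We prove Corollary 3.

**(a)** By stationarity and Fubini's theorem, the two-sided derivative $\dot X_0$ exists almost surely. Being a left derivative, it is $\mathcal F_0$-measurable. Applying (8) to $(X_\tau-X_0)/\tau$ gives

$$
\liminf_{\tau\to0}\overline T(\tau)\ge H(\operatorname{sign}\dot X_0\mid X_0),
$$

where $H(\cdot\mid\cdot)$ is the conditional Shannon entropy.

Suppose the right side vanishes. Then $\operatorname{sign}\dot X_t=f(X_t)$ for almost every $t$, for some Borel $f$ with $|f|\le1$. Put $\Phi(x)=\int_0^xf(y)e^{-y^2}dy$. Then

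$$
\Phi(X_t)-\Phi(X_0)=\int_0^t|\dot X_s|\,e^{-X_s^2}\,ds .
$$

The left side is bounded and has mean zero. So $X$ is constant in time, a contradiction.

**(b)** In the same way, the two-sided derivative $2D_0$ of the quadratic variation exists almost surely at time zero. It is determined by $\mathcal F_0$, and also by $X_{[0,t]}$ for every $t>0$. For each rational $c$,

$$
H(\mathbf 1_{\{D_0>c\}}\mid X_0)\le\Theta(t)\le t\,\overline{\mathcal T}\longrightarrow0\qquad(t\to0).
$$

So $D_0$ is a function of $X_0$, and stationarity gives the claim.

**(c)** Take $X$ centred, with variance $v$, and suppose $\overline{\mathcal T}<\infty$. Each $P^n$ is Gaussian with continuous paths, and therefore so is $Q$. Since $Q$ is stationary and Markovian, its covariance is $ve^{-\kappa|t|}$ for some $\kappa\ge0$. We have $\kappa>0$, because $P\ll Q$ and $X$ is not constant in time.

Thus $Q$ is the Ornstein–Uhlenbeck diffusion with $D=\kappa v$. Its scale function is smooth, maps onto $\mathbb R$, and satisfies $DS''=\kappa xS'$. The two preceding subsections apply, and give (4) with $\mathcal E=\overline{\mathcal T}$. Itô's formula and Lévy's characterization turn (4) into

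$$
dX_t=g_t\,dt+\sqrt{2D}\,dW_t,\qquad g_t=-\kappa X_t+2DS'(X_t)u_t,\qquad
\overline{\mathcal T}=\frac{\mathbb E(g_0+\kappa X_0)^2}{4D}.
$$

Here we take for $g$ the left derivative of the finite-variation part, which is stationary.

For smooth compactly supported $\phi$, stationarity and Gaussian integration by parts give

$$
\mathbb E[\phi(X_0)g_0]=-D\,\mathbb E\,\phi'(X_0)=-\kappa\,\mathbb E[X_0\phi(X_0)].
$$

Hence $\mathbb E(g_0\mid X_0)=-\kappa X_0$, which proves (5).

Conversely, suppose $X$ obeys such an equation. Compare it with Brownian motion of variance $2Dt$. The bound on the entropy of a drift and (10) give $\overline{\mathcal T}\le\mathbb E\,g_0^2/(4D)<\infty$. ∎
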